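# UPGMA and normalized equidistant minimum evolution on random dissimilarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Moulton, Spillner and Wu identified an objective that the clustering method UPGMA greedily minimizes, the normalized equidistant minimum evolution (NEME) score. We ask how close UPGMA comes to the minimum when the dissimilarities between $n$ objects are independent random variables. For Gaussian dissimilarities it is asymptotically optimal. For exponential dissimilarities the minimum is $(\kappa+o(1))\,n/\ln n$ with an explicit constant $\kappa=0.6419\ldots$, UPGMA misses it by a factor in $\Theta(\sqrt{\log n})$, and another polynomial time algorithm comes within a factor of $2+\varepsilon$. We also show that UPGMA has a very strong bias towards balance. In both models its output is made up of only $n^{1/2+o(1)}$ perfectly balanced subtrees, and the exponent $1/2$ is exact.

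## 1. Introduction

A hierarchical clustering method returns a tree whether or not the data contain one. To interpret that tree, it helps to know what the method does with pure noise. We study this question for UPGMA, or average linkage [16], a standard method in phylogenetics and data analysis. Its input is a dissimilarity $D$ on a set $X$. Starting from the singletons, it repeatedly merges the two current clusters $A,B$ for which
$$\bar D(A,B)=\frac1{|A||B|}\sum_{a\in A,\,b\in B}D(a,b)$$
is smallest.

Moulton, Spillner and Wu [15] observed that this is the greedy algorithm for the *normalized equidistant minimum evolution* (NEME) problem. The NEME score of a binary tree is half the sum of the values $\bar D(A,B)$ over its merges. They also interpreted this sum as the average length of the spanning trees on $X$ that are compatible with the hierarchy.

That interpretation suggests a question. For independent exponential dissimilarities of mean 1, the length of a shortest spanning tree tends to $\zeta(3)$ [6]. What replaces $\zeta(3)$ when we must pay for the average compatible spanning tree, and does the greedy algorithm still find the optimum? We answer this question, and also its analogue for Gaussian noise.

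### 1.1. Related work

The approximation results in [15] concern the worst case. Finding an optimal binary tree is NP-hard, UPGMA can miss the optimum by a factor of $n/4$, where $n=|X|$, and for metrics there is an $O(\log^2 n)$-approximation. Worst-case guarantees for average linkage under other objectives appear in [3, 10, 13]. Gascuel and Steel [7] study Gaussian errors that are small enough for an underlying tree to be recovered. We know of no earlier asymptotic results on the NEME score, or on the shape of the UPGMA tree, for independent and identically distributed input.

The closest work on shape is by Davidson and Sullivant [4]. For $n\le7$ they estimated the spherical volume of the set of non-negative inputs that lead to each tree, and found that very unbalanced trees receive little volume. In their data the volume of a tree is roughly proportional to its number of rankings, as it would be in the Yule model. In our two models, large UPGMA trees are far more balanced than Yule trees.

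Some of our techniques are borrowed. Section 5 applies a first moment bound at every level of the tree, as is done for the generalized random energy model [5]. Section 6 adapts Bollobás's argument for the chromatic number of a random graph [2], and the method of embedding by successive matchings [1].

### 1.2. Our results and organization

Section 2 defines the two models. All results below on random input hold with probability tending to 1.

In Section 3 we show that the UPGMA tree has $n^{1/2+o(1)}$ maximal perfectly balanced subtrees. In particular, it has $n/2-n^{1/2+o(1)}$ cherries, compared with about $n/3$ for a Yule tree and $n/4$ for a uniformly random tree [12].

In Section 4 we use this structure to determine the score of the UPGMA tree. For comparison, we also give a short proof of the conjecture from [15] that the worst-case ratio of UPGMA is in $O(n)$.

In Section 5 we prove that, for Gaussian input, the minimum score and the score of the UPGMA tree are both $-(\sqrt2/3+o(1))\,n\sqrt{\ln n}$.

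Section 6 treats exponential input. There the minimum score is $(\kappa+o(1))\,n/\ln n$, where
$$\kappa=\frac18\Big(\min_{u>0}\ \sum_{k\in\mathbb Z}2^{k-1}u\,\ln\big(1+4^{-k}u^{-2}\big)\Big)^2 .$$
This constant is smaller than $\pi^2/(32\ln^22)$, but by less than $10^{-6}$. The score of the UPGMA tree has the larger order $n/\sqrt{\ln n}$, while an algorithm based on matchings achieves the ratio $2+\varepsilon$. Section 7 lists open problems.

## 2. Preliminaries

Let $|X|=n$ and $L=\ln n$. Estimates are claimed for sufficiently large $n$, and *w.h.p.* means with probability tending to 1. A *dissimilarity* is a symmetric map $D:X\times X\to\mathbb R$ that vanishes on the diagonal.

A *tree* on $X$ is a rooted tree with leaf set $X$ in which every interior (non-leaf) vertex has at least two children. We omit the additional root of degree 1 used in [15]. The *cluster* of a vertex is the set of leaves below it. For an interior vertex $v$, let $m_v$ be the size of its cluster and let $k_v+1$ be its number of children. Let $N_v$ be the number of pairs of leaves with lowest common ancestor $v$, and let $d_v$ be the mean of $D$ over these pairs. By [15, Section 3], the NEME score of a tree $T$ is
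$$\sigma_D(T)=\frac12\sum_v k_vd_v. \tag{1}$$
We write $\sigma_D^*$ for its minimum over all trees, and $U$ for the UPGMA tree. All trees that we construct are binary, so our results also hold for the minimum over binary trees.

In the *exponential model* the $\binom n2$ entries of $D$ are independent exponential variables with mean $\mu=1$. In the *Gaussian model* they are independent normal variables with mean $\mu=0$ and variance 1. Replacing each entry $x$ by $a+bx$ with $b>0$ leaves $U$ unchanged and turns each score $\sigma$ into $a(n-1)/2+b\sigma$. The Gaussian model therefore describes an equidistant star tree observed with normal errors.

For $t\le\mu$, put $I(t)=t-1-\ln t$ in the exponential model (where $t>0$) and $I(t)=t^2/2$ in the Gaussian model. This is a decreasing bijection onto $[0,\infty)$. Let $\eta$ be its inverse and let $r=\sqrt I$. Let $p_m(t)$ be the probability that the mean of $m$ independent entries is at most $t$.

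**Lemma 1.** *In both models:*

*(i) $p_m(t)\le e^{-mI(t)}$ for $t\le\mu$, and $p_m(\eta(z/m))\ge e^{-z}/(6\sqrt z)$ for $z\ge1$.*

*(ii) Let $m'<m$ and $\tau<u<\mu$. Given that the mean of $m$ entries equals $u$, the mean of $m'$ specified ones among them is at most $\tau$ with probability at most $\exp(-m'(r(\tau)-r(u))^2)$.*

*Proof.* (i): The upper bound is Chernoff's bound. For the lower bound we use
$$\int_{\sqrt{2z}}^\infty e^{-y^2/2}\,dy\ \ge\ \frac{\sqrt{2z}}{1+2z}\,e^{-z}\ \ge\ \frac{\sqrt2}{3\sqrt z}\,e^{-z}.$$
Dividing by $\sqrt{2\pi}$ settles the Gaussian case. In the exponential case, the bound $m!\le e\sqrt m\,(m/e)^m$ shows that the mean has density at least $\frac{\sqrt m}{et}e^{-mI(t)}$ at $t<1$. Since $I(t)\ge(1-t)^2/2$, the substitution $y=\sqrt{2mI(t)}$ satisfies $|dy/dt|\le\sqrt m/t$. Hence $p_m(\eta(z/m))$ is at least $1/e$ times the integral above, which suffices.

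(ii): In the Gaussian case the conditional law is normal with mean $u$ and variance less than $1/m'$, and the claim follows.

In the exponential case let $Y$ and $Y'$ be the two means. The ratio $Y'/Y$ is independent of $Y$, and $\mathbb EY=1$, so $Y'/Y=\mathbb E[Y'\mid Y'/Y]$. By Jensen's inequality, the Chernoff bound for $Y'$ applies to $Y'/Y$ as well. The probability in question is thus at most $\exp(-m'I(\tau/u))$. Finally,
$$I(e^{-y})/y^2=\int_0^1(1-x)e^{-xy}\,dx$$
decreases in $y$. So $y\mapsto r(e^{-y})$ is subadditive, and $r(\tau/u)\ge r(\tau)-r(u)$. ∎

A *forest* on $X$ is a set of trees, possibly single leaves, whose leaf sets partition $X$. Its *rank* is $\sum_vk_v$, which equals $n$ minus the number of trees.

**Lemma 2.** *There are at most $32^nn^j$ forests of rank $j$ on $X$.*

*Proof.* Order $X$. Draw each tree with its least leaf leftmost, and list the trees by their least leaves. The forest is determined by the set of least leaves (at most $2^n$ choices), the left-to-right sequence of the other leaves (at most $n^j$ choices), and an unlabeled plane forest with fewer than $2n$ vertices (at most $16^n$ choices). ∎

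## 3. The shape of the UPGMA tree

Everything in this section applies to both models. Almost surely UPGMA meets no ties, and the values $\bar D(A,B)$ of its successive merges increase. We regard these values as *times*.

From now on in this section, a cluster means a cluster of $U$. It is *born* when it is created (singletons at $-\infty$), and it *dies* at the time $\delta(A)$ when it is merged. It is *alive* at $t$ if it is born by time $t$ and $t<\delta(A)$. The *history up to $t$* is the list of merges performed by time $t$, together with their times. At most $n^2$ pairs of clusters are ever alive together.

We first describe what the history reveals about $D$.

**Lemma 3.** *(i) Fix $t$. Condition on the partition formed by the clusters alive at $t$, and on all entries within its parts. Then the blocks $D|_{A\times B}$ between different parts are independent. Each has its original law conditioned on the following event $E_{AB}$:*
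$$\bar D(A',B')>\min\{\delta(A'),\delta(B'),t\} \tag{2}$$
*for all clusters $A'\subseteq A$ and $B'\subseteq B$ that have been alive together.*

*(ii) Suppose that, as UPGMA runs, we mark some pairs of clusters that are currently alive, using only the current time and the history so far. Then, for fixed disjoint sets $A,B\subseteq X$ and fixed $u$,*
$$\Pr\big(\{A,B\}\text{ is marked and }\bar D(A,B)\le u\big)\le p_{|A||B|}(u)\,\Pr\big(\{A,B\}\text{ is marked}\big).$$

*Proof.* (i): Fix a partition and the entries within its parts. Run UPGMA on each part separately and interleave the merges by time. The partition can occur at time $t$ only if all these runs finish by time $t$, and the interleaved list is then the only possible history. By induction over the merges, it is the actual history exactly when all inequalities (2) hold. Each event $E_{AB}$ involves only its own block.

(ii): Suppose that $\{A,B\}$ is marked at time $t$. Increasing entries in $A\times B$ does not change the history up to $t$, since it only increases the values of merges that were not chosen. So, for fixed entries outside this block, being marked is an increasing event, while $\bar D(A,B)\le u$ is a decreasing event. By Harris's inequality [9], such events are negatively correlated under a product measure. ∎

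A cluster is *perfect* if it is a singleton or is created by merging two perfect clusters of equal size. Below, $s$ always denotes a power of two, and we put
$$t_s(z)=\eta(z/s^2).$$
Larger values of $z$ correspond to earlier times.

For a perfect cluster $A$ of size $s$, put $z(A)=\min\{L,\,s^2I(\delta(A))\}$ if $\delta(A)<\mu$, and $z(A)=0$ otherwise. Its *weight* is $w(A)=e^{-z(A)/2}$. We call $A$ *punctual* if $z(A)\ge L/2$, that is, if it dies by time $t_s(L/2)$. A cluster is *regular* if

- it is perfect and has at most $\sqrt n/L$ elements,
- all its proper subclusters are punctual, and
- the total weight of its proper subclusters is at most $1/10$.

Singletons are regular, and so are subclusters of regular clusters. Whether a cluster is regular is known at its birth. Let $M_s(z)$ be the number of regular clusters of size $s$ that die after time $t_s(z)$.

**Lemma 4.** *For all $s$ and all $z\ge L/2$ we have $\mathbb EM_s(z)\le2L^3e^z$.*

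*Proof.* We may assume $z\le L$ and $s\le\sqrt n/L$. Every regular cluster of size $s$ is born by time $t=t_s(2L)$, because for $s\ge2$ its two halves are punctual and $t=t_{s/2}(L/2)$. Condition at time $t$ as in Lemma 3(i). Form a graph on the regular clusters of size $s$ that are alive at $t$, joining $A$ and $B$ if $\bar D(A,B)\le t_s(z)$. Its edges are independent, and the clusters counted by $M_s(z)$ form an independent set.

To bound the probability of an edge $AB$ from below, keep the thresholds in (2) fixed and give the block $A\times B$ its original law. We claim that
$$\Pr\big(E_{AB}\mid\bar D(A,B)=u\big)\ge\tfrac12\qquad\text{for }t_s(1.21L)\le u\le t_s(z). \tag{3}$$
Inequality (2) holds for the pair $(A,B)$ itself, since $u>t$. Consider any other pair $(A',B')$, with sizes $a$ and $b$. By symmetry we may assume $a\le b$, and $z(A')\ge z(B')$ if $a=b$. Then $a\le s/2$ and $L/2\le z(A')\le L$, and the threshold in (2) is at most $t_a(z(A'))$. Also $r(u)\le1.1\sqrt L/s$. By Lemma 1(ii), inequality (2) fails with probability at most
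$$\exp\Big(-\frac ba\Big(\sqrt{z(A')}-1.1\,\frac as\sqrt L\Big)^2\Big). \tag{4}$$
We sum this bound over three classes of pairs.

- There are at most $4L^4$ pairs with $a\ge s/L^2$. For each, (4) is at most $\exp(-(2^{-1/2}-0.55)^2L)\le n^{-1/50}$. Their total is $o(1)$.
- If $a<s/L^2$, the square in (4) is at least $z(A')-1$. If moreover $b\ge2a$, then (4) is at most $e^2/n$. There are at most $4s^2\le4n/L^2$ pairs, so the total is again $o(1)$.
- If $a=b<s/L^2$, then (4) is at most $e^{1-z(A')}\le e\,w(A')w(B')$. By regularity, the total is at most $e/100$.

This proves (3). Since $\Pr(F\mid E)\ge\Pr(F\cap E)$ for any events $E$ and $F$, Lemma 1(i) shows that each edge has probability at least
$$\frac12\Big(\frac{e^{-z}}{6\sqrt L}-n^{-1.21}\Big)\ge\frac{e^{-z}}L.$$
An independent set of size $j=\lceil L^3e^z\rceil$ therefore exists with probability at most $n^j\exp\big(-\binom j2e^{-z}/L\big)\le1/n$. As $M_s(z)\le n$, the lemma follows. ∎

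**Lemma 5.** *W.h.p. at most $L^6\sqrt n$ clusters are irregular.*

*Proof.* Let $Z_1$ count the merges of a regular cluster $A$ with a cluster of size at least $2|A|$. Let $Z_2$ count the merges of two regular clusters of equal size that create an irregular cluster. Put $Z=Z_1+Z_2$.

The irregular clusters form a subtree of $U$ that contains the root. Its leaves are the minimal irregular clusters, and there are at most $Z$ of them. Hence fewer than $Z$ clusters have two irregular children. A cluster with a regular child $A$ and an irregular child $B$ is either counted by $Z_1$ or has size greater than $\frac32|B|$. The latter happens at most $3L$ times on the path from any minimal irregular cluster to the root. So there are at most $(3L+3)Z$ irregular clusters. By Markov's inequality, it suffices to show $\mathbb EZ=O(L^4\sqrt n)$.

Let $\mathcal Z=\{L/2,\,L/2+1,\,L/2+2,\dots\}$. To bound $Z_1$, fix $s$ and $z\in\mathcal Z$. Mark a regular cluster of size $s$ together with a cluster of size at least $2s$ whenever both are alive at some time $t\ge t_s(z+1)$. At most $2nM_s(z+1)$ pairs are marked. Every pair of this kind that merges in the interval $(t_s(z+1),t_s(z)]$ is marked. By Lemmas 1(i), 3(ii) and 4, the expected number of such merges is at most
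$$2n\cdot2L^3e^{z+1}\cdot e^{-2z}.$$
The sum over $z\in\mathcal Z$ is $O(L^3\sqrt n)$. This covers all times up to $t_s(L/2)$, and there are at most $M_s(L/2)$ later merges of this kind. Summing over the $O(L)$ values of $s$ gives $\mathbb EZ_1=O(L^4\sqrt n)$.

The clusters created by the merges in $Z_2$ are perfect and pairwise disjoint. At most $L\sqrt n$ of them violate the size bound. At most $\sum_sM_s(L/2)$ of them have a child that is not punctual. In each remaining one, the proper subclusters are regular and punctual, and have total weight greater than $1/10$. The number of remaining ones is thus at most ten times the total weight of all regular punctual clusters. For a given size $s$, this weight is at most
$$n\,e^{-L/2}+\sum_{z\in\mathcal Z,\ z<L}e^{-z/2}M_s(z+1),$$
where the first term accounts for the clusters with $z(A)=L$. By Lemma 4 its expectation is $O(L^3\sqrt n)$. Hence $\mathbb EZ_2=O(L^4\sqrt n)$. ∎

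We can now prove the main result of this section.

**Theorem 6.** *In both models, w.h.p. the number of imperfect clusters of $U$ and the number of leaves of $U$ outside cherries both lie between $L^{-4}\sqrt n$ and $L^6\sqrt n$. In particular, $U$ has $n^{1/2+o(1)}$ maximal perfect clusters, and all but $o(n)$ leaves lie in perfect clusters of size at least $L^{-7}\sqrt n$.*

*Proof.* Distinct leaves outside cherries have distinct, imperfect parents. The number of maximal perfect clusters exceeds the number of imperfect clusters by one. In view of Lemma 5, it remains to find $L^{-4}\sqrt n$ leaves outside cherries.

Put $t^*=t_1(L/2-2\ln L)$. By Lemma 1(i),
$$p_1(t^*)\le L^2/\sqrt n,\qquad p_2(t^*)\ge L^3/n,\qquad p_4(t^*)\le L^8/n^2.$$

First, w.h.p. at least $n/4$ clusters of size 2 are alive at $t^*$. Indeed, by Lemma 4, w.h.p. only $o(n)$ singletons are alive then. An element first enters a cluster of size at least 3 through a merge that either creates an imperfect cluster or joins two clusters of size 2. Each merge accounts for at most four elements in this way. Lemma 5 bounds the number of merges of the first kind. By Lemma 3(ii), the expected number of the second kind up to time $t^*$ is at most $n^2p_4(t^*)\le L^8$.

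Second, w.h.p. no singleton is alive at $t^*$. If $\{x\}$ is alive at $t^*$, then the history up to $t^*$ is that of UPGMA run on $X-\{x\}$, and this run is independent of the entries $D(x,\cdot)$. So the probability that $\{x\}$ and at least $n/4$ clusters of size 2 are alive at $t^*$ is at most $(1-p_2(t^*))^{n/4}=o(1/n)$.

Finally, let $j=\lfloor\sqrt n/L^3\rfloor$. At the first moment when at most $j$ singletons are alive, there are at least $j-1$ of them. Mark all their pairs. By Lemma 3(ii), the expected number of marked pairs with dissimilarity at most $t^*$ is at most $j^2p_1(t^*)\le j/L$. Since w.h.p. all these singletons die by time $t^*$, w.h.p. only $o(j)$ of them end up in cherries. ∎

## 4. The NEME score of the UPGMA tree

As a point of comparison, we first settle the worst case. The following bound was conjectured, in the form $O(n)$, in [15, Section 7]. It is within a factor of 2 of the lower bound proved there.

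**Proposition 7.** *For every non-negative dissimilarity $D$ we have $\sigma_D(U)\le\frac n2\sigma_D^*$.*

*Proof.* If $j$ merges take place after time $t$, then the $j+1$ clusters alive at $t$ separate at least $j(n-j)+\binom j2\ge jn/2$ pairs. Integrating over $t\ge0$ gives
$$\sum_{\{x,y\}}D(x,y)=\sum_{v}N_vd_v\ge\frac n2\sum_vd_v=n\,\sigma_D(U),$$
where $v$ ranges over the interior vertices of $U$. On the other hand, every tree has score at least $\frac2{n^2}\sum_{\{x,y\}}D(x,y)$ by [15, Lemma 1(ii)]. ∎

We return to random input. For the exponential model, define
$$Q(u)=\sum_{k\in\mathbb Z}2^{-k-1}u\;\eta(u^2/4^k),\qquad u>0.$$
In this model $0<\eta(y)\le e^{-y}$, so $Q$ is positive and continuous. Since $Q(2u)=Q(u)$, it lies between two positive constants.

**Theorem 8.** *W.h.p.*
$$\sigma_D(U)=-\Big(\frac{\sqrt2}3+o(1)\Big)n\sqrt L\quad\text{in the Gaussian model,}$$
$$\sigma_D(U)=\Big(\frac{Q(\sqrt L)}2+o(1)\Big)\frac n{\sqrt L}\quad\text{in the exponential model.}$$

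*Proof.* Fix $0<\varepsilon<1/2$ and consider the sizes $s\le L^4$. By Lemma 5, w.h.p. $X$ is partitioned into at most $L^6\sqrt n+1$ maximal regular clusters. Hence $n/(2s)-O(L^6\sqrt n)$ merges join two regular clusters of size $s$.

By Lemma 4, the expected number of these merges after time $t_s((1-\varepsilon)L)$ is at most $2L^3n^{1-\varepsilon}$. By Lemmas 1(i) and 3(ii), the expected number before time $t_s((1+\varepsilon)L)$ is at most $n^2\cdot n^{-1-\varepsilon}$. So w.h.p., for every $s\le L^4$, there are $n/(2s)-O(n^{1-\varepsilon/2})$ such merges between these two times.

This accounts for all but $O(n/L^4)$ merges, and w.h.p. all entries of $D$ have absolute value at most $3L$. Up to an error of $O(n/L^3)$, the value $2\sigma_D(U)$ therefore lies between the two sums
$$n\sum_{k\ge0}2^{-k-1}\,\eta\big((1\pm\varepsilon)L/4^k\big).$$
In the Gaussian model these equal $-\frac23n\sqrt{2(1\pm\varepsilon)L}$. In the exponential model they equal $nQ(u)/u-o(1)$ with $u=\sqrt{(1\pm\varepsilon)L}$. Since $Q$ is uniformly continuous as a function of $\ln u$, letting $\varepsilon\to0$ completes the proof. ∎

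## 5. UPGMA is asymptotically optimal for Gaussian input

To compare $U$ with all other trees, we need one inequality about tree shapes.

**Lemma 9.** *Every tree on $X$ satisfies*
$$\sum_v\Big(\frac{k_v}{m_v}+\frac{k_v^2m_v}{4N_v}\Big)\le\frac23\,n.$$

*Proof.* Fix $v$ and drop the index. Let its children have clusters of sizes $n_0,\dots,n_k$, and put $H=\sum_i1/n_i$. By the Cauchy–Schwarz inequality,
$$k^2=\Big(\sum_i\Big(1-\frac{n_i}m\Big)\Big)^2\le\sum_in_i\Big(1-\frac{n_i}m\Big)\cdot\sum_i\frac1{n_i}\Big(1-\frac{n_i}m\Big)=\frac{2N}m\Big(H-\frac{k+1}m\Big).$$
So the summand for $v$ is at most $\frac H2+\frac{k-1}{2m}$. This is at most $\frac23(H-\frac1m)$, because $H\ge(k+1)^2/m\ge(3k+1)/m$. The sum of $H-1/m$ over all $v$ telescopes to $n-1/n$. ∎

**Theorem 10.** *In the Gaussian model, w.h.p. $\sigma_D^*=-(\sqrt2/3+o(1))\,n\sqrt{\ln n}$. Hence $\sigma_D(U)/\sigma_D^*\to1$ in probability.*

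*Proof.* Theorem 8 gives the upper bound on $\sigma_D^*$. For the lower bound, fix $\varepsilon>0$ and put $\beta=\sqrt{2(1+\varepsilon)L}$. In a fixed forest, the variables $\sqrt{N_v}\,d_v$ are independent and standard normal. Thus
$$\mathbb E\exp\Big(\frac1{2(1+\varepsilon)}\sum_vN_vd_v^2\Big)\le(1+1/\varepsilon)^{n/2}.$$
By Markov's inequality and Lemma 2, there is a constant $C=C(\varepsilon)$ such that w.h.p. every forest on $X$ satisfies
$$\sum_vN_vd_v^2\le\beta^2\sum_vk_v+Cn.$$
Given a tree $T$, apply this to the forest formed by the vertices with clusters of size at most $j$. Multiply by $1/(j(j+1))$ and sum over $j\ge2$ to obtain
$$\sum_v\frac{N_vd_v^2}{m_v}\le\beta^2\sum_v\frac{k_v}{m_v}+Cn.$$
The inequality of arithmetic and geometric means and Lemma 9 now give
$$2|\sigma_D(T)|\le\sum_v\Big(\frac{N_vd_v^2}{\beta m_v}+\frac{\beta k_v^2m_v}{4N_v}\Big)\le\frac23\beta n+\frac{Cn}\beta.$$
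Let $\varepsilon\to0$. ∎

## 6. The minimum NEME score for exponential input

In this section we work in the exponential model. Informally, UPGMA uses up its freedom of choice on making the lowest merges extremely cheap, although no merge can cost less than zero. A better tree accepts slightly higher costs near the leaves and so keeps merges cheap up to clusters of size about $L$, rather than $\sqrt L$.

To make this precise, put
$$g(x)=x\ln(1+1/x),\qquad G(u)=g(u^2),\qquad P(u)=\sum_{k\in\mathbb Z}\frac{G(2^ku)}{2^{k+1}u}.$$
The function $g$ is concave and $0<g<1$. Moreover,
$$G'''(u)=\frac{4(3u^2-1)}{u(1+u^2)^3}. \tag{5}$$
The series for $P$ and its first three termwise derivatives converge locally uniformly on $(0,\infty)$. Since $P(2u)=P(u)$, the minimum $c$ of $P$ is attained at some $u_0\in[1/\sqrt3,\,2/\sqrt3]$. The constant from Section 1.2 is $\kappa=c^2/8$.

For its numerical value, recall that $\int_0^\infty u^{z-1}\ln(1+u^{-2})\,du=\pi/(z\sin(\pi z/2))$ for $0<\operatorname{Re}z<2$. Poisson summation gives
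$$P(u)=\frac\pi{2\ln2}\sum_{j\in\mathbb Z}\frac{u^{i\omega_j}}{(1-i\omega_j)\cosh(\pi\omega_j/2)},\qquad\omega_j=\frac{2\pi j}{\ln2}.$$
The terms with $j\ne0$ have total modulus less than $3\cdot10^{-7}$. So $0<\pi^2/(32\ln^22)-\kappa<10^{-6}$.

The next lemma is the key to the lower bound.

**Lemma 11.** *As $\lambda\to0$, uniformly over all trees on $X$,*
$$\sum_vk_v\,g(\lambda N_v/k_v)\ge(c-o(1))\,n\sqrt\lambda-1.$$

*Proof.* Resolving $v$ into $k_v$ binary vertices distributes its $N_v$ pairs among them. As $g$ is concave, this does not increase the sum. So we may assume that the tree is binary.

Write $uP(u)=V(u)+R(u)$, where
$$V(u)=\sum_{k<0}2^{-k-1}G(2^ku),\qquad R(u)=\sum_{k\ge0}2^{-k-1}G(2^ku).$$
Then
$$V(2u)-2V(u)=G(u)=2R(u)-R(2u). \tag{6}$$
Define $\Psi(u)=cu-V(u)$ for $u\le u_0$, and $\Psi(u)=R(u)$ for $u\ge u_0$.

The difference $R(u)-(cu-V(u))=u(P(u)-c)$ is non-negative and vanishes at $u_0$. Hence $cu-V(u)\le\Psi(u)\le R(u)\le1$ for all $u$. It also follows that $\Psi$ is continuously differentiable and that $\Psi''$ can only jump upwards at $u_0$. By (5) and the choice of $u_0$, we have $V'''\le0$ on $(0,u_0]$ and $R'''\ge0$ on $[u_0,\infty)$. Therefore $\Psi'$ is convex on $(0,\infty)$.

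We claim that
$$\Psi(a)+\Psi(b)-\Psi(a+b)\le g(ab)\qquad\text{for all }a,b>0. \tag{7}$$
For $a=b=u\ge u_0$, this is the second identity in (6). For $a=b=u<u_0$, it follows from the first identity and $\Psi(2u)\ge2cu-V(2u)$. In general, assume $a\ge b$ and write $a=ue^y$, $b=ue^{-y}$. The right side of (7) does not depend on $y$, while the left side has derivative
$$a\Psi'(a)-b\Psi'(b)-(a-b)\Psi'(a+b).$$
This is at most 0, because $\Psi'$ is convex and $a=\frac ba\cdot b+(1-\frac ba)(a+b)$. This proves (7).

Apply (7) at each interior vertex, taking for $a$ and $b$ the sizes of its two child clusters multiplied by $\sqrt\lambda$. The sum telescopes:
$$\sum_vg(\lambda N_v)\ge n\Psi(\sqrt\lambda)-\Psi(n\sqrt\lambda).$$
Since $\Psi\le1$ and $V(u)=O(u^2\ln(1/u))$ as $u\to0$, the lemma follows. ∎

For the upper bound we cover almost all of $X$ by copies of one small tree. A *template* is a binary tree on $\{1,\dots,S\}$ with a target value $h_v\in(0,1)$ at each interior vertex $v$. If leaves $i\ne j$ have lowest common ancestor $v$, we write $h_{ij}=h_v$ and $N_{ij}=N_v$. The *load* of leaf $i$ is $\sum_{j\ne i}I(h_{ij})$.

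**Lemma 12.** *Fix $\theta\in(0,2)$ and $\varepsilon\in(0,1)$. There is a template with $L\le S=O(L)$, all $h_v\ge L^{-3}$, all loads at most $\theta L$, and*
$$\frac1S\Big(5+\sum_vh_v\Big)\le\Big(\frac{c^2}{2\theta}+\varepsilon\Big)\frac1L. \tag{8}$$

*Proof.* Let $h(u)=u^2/(1+u^2)$ and $u_k=2^ku_0$. Direct calculation gives
$$G(u)=h(u)+u^2I(h(u)),\qquad G'(u)=2u\,I(h(u)).$$
The equations $P(u_0)=c$ and $P'(u_0)=0$ therefore yield
$$\sum_{k\in\mathbb Z}u_kI(h(u_k))=c,\qquad\sum_{k\in\mathbb Z}\frac{h(u_k)}{2u_k}=\frac c2. \tag{9}$$

Take a constant $\theta'<\theta$ close to $\theta$ and a large integer constant $K$, and put $S=\lceil u_K\theta'L/c\rceil$. Split $\{1,\dots,S\}$ recursively into two parts whose sizes are as equal as possible. At depth $d\ge0$, put $h_v=h(u_{K-1-d})$.

Interior vertices have $2^d<S$. So there are $O(\ln L)$ levels, $h_v=\Omega(L^{-2})$, and $I(h_v)\le3\ln L$. By (9), each load is at most
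$$\sum_{d:\,2^d<S}\Big(\frac S{2^{d+1}}+1\Big)I(h(u_{K-1-d}))\le\frac{cS}{u_K}+O(\ln^2L)\le\theta L.$$
Also by (9),
$$\sum_vh_v\le\sum_{d\ge0}2^dh(u_{K-1-d})\le\frac{c\,u_K}2.$$
The left side of (8) is thus at most $\big(\frac{c^2}{2\theta'}+\frac{5c}{\theta'u_K}\big)/L$, which is small enough for suitable $\theta'$ and $K$. ∎

A *copy* of the template is an injection $\varphi:\{1,\dots,S\}\to X$. It is *cheap* if
$$\sum_{i<j}\frac{D(\varphi(i),\varphi(j))}{N_{ij}}\le(1+\varepsilon)\sum_{i<j}\frac{h_{ij}}{N_{ij}}=(1+\varepsilon)\sum_vh_v.$$
The left side is twice the NEME score of the copy.

**Lemma 13.** *For the template of Lemma 12:*

*(i) W.h.p. there are disjoint cheap copies that cover all but at most $n/L^3$ elements of $X$.*

*(ii) If $\theta<1$, a polynomial time algorithm finds such copies w.h.p.*

*Proof.* We use a change of measure. The density of an exponential variable of mean $h_{ij}$, relative to one of mean 1, is $\ell_{ij}(x)=h_{ij}^{-1}\exp(x-x/h_{ij})$. Writing $x=h_{ij}\xi$, we have
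$$\ln\ell_{ij}(x)=I(h_{ij})+(1-h_{ij})(1-\xi). \tag{10}$$

(i): Put $N=\lceil n/L^3\rceil$. It suffices to show that a fixed $N$-element set $Y\subseteq X$ contains no cheap copy with probability $o(2^{-n})$. Then w.h.p. every such set contains one, and we can remove cheap copies one at a time.

For a copy $\varphi$ in $Y$, let $\Lambda_\varphi=\prod_{i<j}\ell_{ij}(D(\varphi(i),\varphi(j)))$. Call $\varphi$ *good* if it is cheap and, for every set $B$ of at least two template leaves,
$$\sum_{\{i,j\}\subseteq B}\big(\ln\ell_{ij}(D(\varphi(i),\varphi(j)))-I(h_{ij})\big)\le|B|\,L^{2/3}. \tag{11}$$
Under the measure with density $\Lambda_\varphi$, the variables $\xi$ in (10) are independent exponentials of mean 1. By Markov's inequality, $\varphi$ is then cheap with probability at least $\varepsilon/(1+\varepsilon)$. Since $\mathbb Ee^{y(1-\xi)}\le e^{y^2/2}$ for $y\ge0$, each inequality (11) fails with probability at most $\exp(-L^{4/3})$. There are only $e^{O(L)}$ sets $B$.

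Let $Z_\varphi$ equal $\Lambda_\varphi$ if $\varphi$ is good and 0 otherwise. We have shown that, under the original measure, $q=\mathbb EZ_\varphi\ge\varepsilon/3$.

Write $\varphi\sim\psi$ if the two images share at least two elements. This includes the case $\varphi=\psi$. Suppose that they share exactly $m\ge2$ elements. If $\psi$ is good, then (11), the bound on the loads and $I(h_{ij})\le3\ln L$ show that the factors of $\Lambda_\psi$ belonging to shared pairs have product at most
$$b_m=\exp\big(\min\{\theta Lm/2,\ 3m^2\ln L\}+mL^{2/3}\big).$$
The other factors have mean 1 and are independent of each other and of $Z_\varphi$. Hence $\mathbb EZ_\varphi Z_\psi\le q\,b_m$.

Let $M$ be the number of copies in $Y$. At most $M(S^2/N)^m$ of them share exactly $m$ elements with a given one. Summing over ordered pairs,
$$\mathbb E\sum_{\varphi\sim\psi}Z_\varphi Z_\psi\le qM^2\sum_{m=2}^S(S^2/N)^m\,b_m\le M^2n^{-2+o(1)}. \tag{12}$$
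Indeed, the $m$th term is at most $n^{-(1-o(1))m}$ for $m\le\sqrt L$, and at most $n^{-(1-\theta/2-o(1))m}$ for $m>\sqrt L$.

Let $\alpha$ be the largest number of good copies in $Y$ that pairwise share at most one element. The Motzkin–Straus theorem [14] states that non-negative vertex weights $x_a$ on a graph with independence number $\alpha$ satisfy $(\sum_ax_a)^2\le\alpha\sum x_ax_b$, where the last sum is over ordered pairs of equal or adjacent vertices. Applying this to the good copies, and then using the Cauchy–Schwarz inequality, we get
$$(qM)^2=\Big(\mathbb E\sum_\varphi Z_\varphi\Big)^2\le\mathbb E\alpha\cdot\mathbb E\sum_{\varphi\sim\psi}Z_\varphi Z_\psi.$$
By (12), $\mathbb E\alpha\ge n^{2-o(1)}$. Changing one entry of $D$ changes $\alpha$ by at most 1, and there are fewer than $n^2$ independent entries. The bounded differences inequality [11] gives
$$\Pr(\alpha=0)\le\exp\big(-2(\mathbb E\alpha)^2/n^2\big)\le\exp\big(-n^{2-o(1)}\big),$$
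as required.

(ii): Fix disjoint sets $X_1,\dots,X_S\subseteq X$, each of size $m=\lfloor n/S\rfloor$. They cover all but fewer than $S$ elements. Start $m$ partial copies by taking the elements of $X_1$ as images of leaf 1. In round $i=2,\dots,S$, call $x\in X_i$ *acceptable* for a partial copy $\varphi$ if
$$\sum_{j<i}\frac{D(x,\varphi(j))}{N_{ij}}\le(1+\varepsilon)\sum_{j<i}\frac{h_{ij}}{N_{ij}}.$$
Compute a perfect matching of acceptable pairs and use it to extend the copies. If every round succeeds, all copies are cheap.

The entries examined in round $i$ have not been examined before, and different pairs $(\varphi,x)$ use disjoint sets of entries. So, given the earlier rounds, pairs are acceptable independently with a common probability $p$.

To bound $p$, change the mean of each $D(x,\varphi(j))$ to $h_{ij}$. The pair is then acceptable with probability at least $\varepsilon/(1+\varepsilon)$. By (10), the bound on the loads and Chebyshev's inequality, the density of the new measure is at most $\exp(\theta L+L^{2/3})$ with probability $1-o(1)$ under that measure. Hence $p\ge n^{-\theta-o(1)}$ and $pm\ge n^{1-\theta-o(1)}$.

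By Hall's theorem, a round can fail only if there are sets of sizes $a$ and $m+1-a$ on opposite sides with no acceptable pair between them. This has probability at most
$$2\sum_{a\ge1}m^{2a}e^{-pam/2}=o(1/S),$$
so w.h.p. all rounds succeed. ∎

Combining the three lemmas gives our main result.

**Theorem 14.** *In the exponential model, w.h.p.*
$$\sigma_D^*=(\kappa+o(1))\frac n{\ln n}\qquad\text{and}\qquad\frac{\sigma_D(U)}{\sigma_D^*}=\Big(\frac{Q(\sqrt{\ln n})}{2\kappa}+o(1)\Big)\sqrt{\ln n}\ \in\ \Theta(\sqrt{\log n}).$$
*Moreover, for every $\varepsilon>0$ there is a polynomial time algorithm that w.h.p. returns a binary tree $T$ with $\sigma_D(T)\le(2+\varepsilon)\,\sigma_D^*$.*

*Proof.* For the lower bound, put $\lambda=c^2/(4L^2)$. By (1), every fixed tree $T$ satisfies
$$\mathbb E\,e^{-2\sigma_D(T)/\lambda}=\prod_v\Big(1+\frac{k_v}{\lambda N_v}\Big)^{-N_v}=\exp\Big(-\frac1\lambda\sum_vk_v\,g(\lambda N_v/k_v)\Big).$$
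By Lemma 2 there are $o(e^{n(L+4)})$ trees. Markov's inequality and Lemma 11 show that w.h.p. every tree satisfies
$$2\sigma_D(T)\ge(c-o(1))\,n\sqrt\lambda-1-\lambda n(L+4)=\Big(\frac{c^2}4-o(1)\Big)\frac nL.$$

For the upper bound, note first that w.h.p. all entries are at most $3L$. Also, w.h.p. $\bar D(A,B)\le5$ for all disjoint sets $A,B$ of sizes $a,b\ge L$. Indeed, there are at most $n^{a+b}$ such pairs of sets, and by Chernoff's bound each fails with probability at most $e^{-(4-\ln5)ab}\le n^{-1.1(a+b)}$.

Take the copies from Lemma 13, merge them in any order, and then attach the uncovered elements one at a time. By (8), the resulting binary tree satisfies
$$2\sigma_D(T)\le\frac nS\Big(5+(1+\varepsilon)\sum_vh_v\Big)+\frac{3n}{L^2}\le\Big((1+\varepsilon)\Big(\frac{c^2}{2\theta}+\varepsilon\Big)+o(1)\Big)\frac nL.$$
Letting $\theta\to2$ and $\varepsilon\to0$ matches the lower bound, so $\sigma_D^*=(c^2/8+o(1))\,n/L$. Taking $\theta<1$ close to 1 and $\varepsilon$ small, Lemma 13(ii) gives a ratio arbitrarily close to 2 in polynomial time. The formula for UPGMA follows from Theorem 8. ∎

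## 7. Concluding remarks and open problems

UPGMA builds large, perfectly balanced subtrees from data that contain no hierarchy at all. Whether the resulting tree nearly minimizes the NEME score depends on the distribution of the noise. Our results are asymptotic, and $\sqrt{\log n}$ grows slowly, so we do not claim that the algorithm of Section 6 beats UPGMA at practical sizes.

Two questions seem natural. The first concerns other distributions. Apart from the absence of ties, Section 3 uses the law of the entries only through Lemma 1. We conjecture that the exponent $1/2$ in Theorem 6 persists for uniform entries and for absolute values of normal variables. The latter case corresponds to the spherical volumes studied in [4].

The second concerns the factor 2 in Theorem 14. It resembles the gap between greedy and optimal colorings of a random graph [2, 8]. Our algorithm has some slack, since the early leaves of a copy use only part of their permitted load. Can a polynomial time algorithm achieve the ratio $1+o(1)$ in the exponential model?

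## References

1. N. Alon, Z. Füredi, Spanning subgraphs of random graphs, *Graphs Combin.* 8 (1992) 91–94.
2. B. Bollobás, The chromatic number of random graphs, *Combinatorica* 8 (1988) 49–55.
3. S. Dasgupta, E. Laber, New bounds on the cohesion of complete-link and other linkage methods for agglomeration clustering, arXiv:2405.00937 (2024).
4. R. Davidson, S. Sullivant, Polyhedral combinatorics of UPGMA cones, *Adv. Appl. Math.* 50 (2013) 327–338.
5. B. Derrida, A generalization of the random energy model which includes correlations between energies, *J. Physique Lett.* 46 (1985) 401–407.
6. A. M. Frieze, On the value of a random minimum spanning tree problem, *Discrete Appl. Math.* 10 (1985) 47–56.
7. O. Gascuel, M. Steel, A 'stochastic safety radius' for distance-based tree reconstruction, *Algorithmica* 74 (2016) 1386–1403.
8. G. R. Grimmett, C. J. H. McDiarmid, On colouring random graphs, *Math. Proc. Cambridge Philos. Soc.* 77 (1975) 313–324.
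9. T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* 56 (1960) 13–20.
10. E. S. Laber, M. Batista, On the cohesion and separability of average-link for hierarchical agglomerative clustering, arXiv:2411.05097 (2024).
11. C. McDiarmid, On the method of bounded differences, in: *Surveys in Combinatorics 1989*, Cambridge University Press, 148–188.
12. A. McKenzie, M. Steel, Distributions of cherries for two models of trees, *Math. Biosci.* 164 (2000) 81–92.
13. B. Moseley, J. R. Wang, Approximation bounds for hierarchical clustering: average linkage, bisecting k-means, and local search, in: *Advances in Neural Information Processing Systems* 30 (2017).
14. T. S. Motzkin, E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* 17 (1965) 533–540.
15. V. Moulton, A. Spillner, T. Wu, UPGMA and the normalized equidistant minimum evolution problem, *Theoret. Comput. Sci.* 721 (2018) 1–15. Section and lemma numbers refer to arXiv:1704.00497.
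16. R. R. Sokal, C. D. Michener, A statistical method for evaluating systematic relationships, *Univ. Kansas Sci. Bull.* 38 (1958) 1409–1438.
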